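# HARMONIC-MEAN BOUND: A SHORT PROOF OF THE ERROR-BOUND-ORACLE PROPERTY FOR SPECTRAL ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral transfer estimates the eigenspace of a target graph with the help of source graphs, some of which may be misleading. The main theorem for SpecBridge (Anonymous, 2027) states that its adaptive weights achieve an error bound involving only the informative sources. However, the existing proof passes through a population aggregate, controls the conditioning of QR decompositions, and estimates informative and uninformative weights separately under a separation condition. We give a proof with none of these steps. It rests on one deterministic inequality: the squared distance from the aggregate to the observed target subspace is at most twice the harmonic mean of the source scores. The theorem follows in three lines, under a subset of its original hypotheses. The companion theorem on regularized transfer then follows from a nearest-point argument.

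## 1 INTRODUCTION

Borrowing structure from an unrelated graph can spoil a spectral estimate. SpecBridge (Anonymous, 2027), a method for power outage forecasting, faces this risk when it compares graphs built from past observations with a target graph built from the future window. It rotates each source eigenbasis toward the target, assigns it a score reflecting discrepancy and sparsity, and averages with weights inverse to the scores. Its main guarantee, the *error-bound-oracle property*, bounds the error of this average in terms of the informative sources alone.

The existing proof splits the error into sampling and heterogeneity terms. It then determines the order of the weights, splits each term by source type, and absorbs a remainder through an additional hypothesis. Two questions lead to a shorter route.

**Which subspace should the aggregate be compared with?** The rotations and scores are computed from the *observed* target. We therefore compare the aggregate with that target directly. This comparison is deterministic, so the dependence of the weights on the data causes no difficulty.

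**Must the uninformative sources be treated separately?** Under inverse-score weighting, the product of weight and score is the same for every source. A poor source thus contributes exactly as much to the weighted mean score as a good one. That weighted mean is the harmonic mean of the scores, and it can be bounded by looking only at the good sources.

This paper makes three contributions: (1) **A deterministic aggregation bound**, valid for arbitrary orthonormal bases; (2) **Short proofs of both SpecBridge theorems**, with their full conclusions and fewer hypotheses; (3) **Two refinements**, one making the constant independent of the number of sources and the other removing the need to assume concentration. The main proofs use neither refinement.

## 2 RELATED WORK

**Spectral transfer.** Guo et al. (2026) introduce adaptive eigenspace weighting and its error-bound-oracle property for privatized block models, where the number of sources may grow. Anonymous (2027) adapts this approach to a fixed number of sources and gives the only earlier proof we know of the theorem considered here. Its Appendix A.2.2 relates the error to a weighted sum of scores by Cauchy–Schwarz, in order to justify the weights. That observation is the closest precursor of our argument, although it is not used there to prove the theorem. Li et al. (2024) study transfer for principal component analysis with unknown informative sources, and Ma et al. (2026) analyze principal-angle penalization. These two works concern different estimators.

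**Subspace averaging.** Charisopoulos et al. (2021) analyze averages of Procrustes-aligned bases through perturbation expansions, while Fan et al. (2019) average projection matrices. The tools we use are classical. The comparison of Procrustes and projection distances appears in Cai & Zhang (2018, Lemma 1), and we reprove it below. The harmonic-mean identity is familiar from inverse-variance weighting (Cochran, 1954); Kuruzov et al. (2026) use a version for oracle weights in federated learning. The factor-two bound for a nearest point is folklore. Our contribution is to show that these facts suffice once the comparison is made with the observed target.

## 3 METHODOLOGY

**Notation and Problem Statement.** We keep the setting of Anonymous (2027). A *basis* is an $N\times K$ matrix with orthonormal columns. The projection distance between two bases is

$$\operatorname{dist}(U,V):=\|UU^\top-VV^\top\|_2=\|(I-UU^\top)V\|_2. \tag{1}$$

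The second equality is a textbook identity (Golub & Van Loan, 2013, §2.5). It is the only result quoted in the proofs of our two theorems.

There are $J$ source graphs, indexed by $\mathcal S$, and a target graph $f$, all on $N$ nodes. Graph $j$ has adjacency matrix $A_j$, edge density $\widehat\rho_j$, and spectral basis $U_j$. The corresponding density and basis of $P_j=\mathbb E A_j$ are $\rho_j$ and $U_j^\star$. All $\rho_j$ have a common order $\rho$, and the goal is to estimate the span of $U_f^\star$. Put

$$h_r=\operatorname{dist}(U_r^\star,U_f^\star),\qquad \widehat h_r=\operatorname{dist}(U_r,U_f).$$

As in Anonymous (2027, Appendix A.2), $N$ is sufficiently large, and constants in $\lesssim$ and $\asymp$ may depend on $J$, $K$, and the constants in the hypotheses. In particular we take $\log N\ge J$, so that $\varsigma_N:=\max\{1,(\log N)/J\}$ equals $(\log N)/J$.

### 3.1 Graph Spectral Alignment

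**Adaptive weighting.** For a constant $c>0$ and a density floor $\epsilon_N>0$, the population scores, empirical scores, and adaptive weights are

$$\theta_r=h_r^2+\frac{c\,\varsigma_N}{N\rho_r},\qquad 
\widehat\theta_r=\widehat h_r^2+\frac{c\,\varsigma_N}{N\max\{\widehat\rho_r,\epsilon_N\}},\qquad 
\widehat w_r=\frac{\widehat\theta_r^{-1}}{\sum_{s\in\mathcal S}\widehat\theta_s^{-1}}.$$

Let $\Theta$ be the harmonic mean of the empirical scores. Then

$$\Theta=\frac{J}{\sum_{s\in\mathcal S}\widehat\theta_s^{-1}},\qquad \widehat w_r\widehat\theta_r=\frac{\Theta}{J}\quad\text{for every }r\in\mathcal S. \tag{2}$$

A singular value decomposition $U_r^\top U_f=B_r\Sigma_rC_r^\top$ gives the Procrustes rotation $Z_r=B_rC_r^\top$. For a probability vector $w$ on $\mathcal S$, set

$$\widetilde U(w)=\sum_{r\in\mathcal S}w_rU_rZ_r,\qquad \overline U(w)=\operatorname{qf}\big(\widetilde U(w)\big), \tag{3}$$

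where $\operatorname{qf}$ is the orthonormal factor in any thin QR decomposition. The adaptive aggregate is $\overline U=\overline U(\widehat w)$.

**Transfer alignment.** For $0\le\lambda<\infty$, let $\widehat U(\lambda)$ be any global minimizer, over bases $V$, of

$$\mathcal L_{\rm spec}(V)=K-\operatorname{tr}(V^\top U_fU_f^\top V)+\frac\lambda2\big\|VV^\top-\overline U\,\overline U^\top\big\|_F^2. \tag{4}$$

Write $\gamma=\lambda/(1+\lambda)$. For $\lambda=\infty$, take $\gamma=1$ and $\widehat U(\infty)=\overline U$.

### 3.2 Theoretical Guarantees

We begin with the deterministic bound, and then derive the oracle property and the bound for regularized transfer. Appendix A contains the assumptions and proofs.

**Proposition 1 (Weighted aggregation).** *For arbitrary bases $U_f$ and $(U_r)_{r\in\mathcal S}$, and every probability vector $w$,*

$$\operatorname{dist}\big(\overline U(w),U_f\big)\le\|\widetilde U(w)-U_f\|_2\le\sqrt2\sum_{r\in\mathcal S}w_r\widehat h_r. \tag{5}$$

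*For $w=\widehat w$, the right side is at most $\sqrt{2\Theta}$.*

For a fixed $c_I>0$, the informative sources are defined by

$$\eta_N=\frac{\varsigma_N}{N\rho},\qquad \mathcal I=\{r\in\mathcal S:h_r^2\le c_I\eta_N\},\qquad m=|\mathcal I|.$$

When $m>0$, set

$$R_N=\sqrt{\frac{\log N}{mN\rho}}=\sqrt{\frac{J\eta_N}{m}},\qquad 
M_N=\Big(\frac1{m^2}\sum_{r\in\mathcal I}\frac{\log N}{N\rho_r}\Big)^{1/2},\qquad 
H_N=\frac1m\sum_{r\in\mathcal I}h_r.$$

Since the densities are comparable, $M_N\asymp R_N$. Below, $\mathcal E_N$ and $t_f$ are the concentration event and target error scale of Anonymous (2027). Assumptions A and B consist of clauses taken from that paper's Assumptions 1–3.

**Theorem 1 (Error-bound-oracle property).** *Under Assumptions A and B in Appendix A.1, if $m>0$, then on $\mathcal E_N$,*

$$\operatorname{dist}(\overline U,U_f^\star)\lesssim R_N\le\sqrt{\frac{\log N}{mN\rho}}+\frac1m\sum_{r\in\mathcal I}h_r. \tag{6}$$

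This contains Theorem 1 of Anonymous (2027), for the same estimator and on the same event. That statement also requires $G_N:=\min_{r\notin\mathcal I}h_r^2/\eta_N$ to be sufficiently large and $(J-m)\sqrt{\eta_N}/(m\sqrt{G_N})=O(M_N+H_N)$. We use neither condition.

**Theorem 2 (Regularized transfer).** *Under the hypotheses of Theorem 1, on $\mathcal E_N$ and uniformly in $\lambda\in[0,\infty]$,*

$$\operatorname{dist}\big(\widehat U(\lambda),U_f^\star\big)\lesssim(1-\gamma)t_f+\gamma M_N. \tag{7}$$

*In particular, let $\lambda_{\rm bal}=t_f/H_N\in(0,\infty]$ and $\gamma_{\rm bal}=t_f/(t_f+H_N)$. Then*

$$\operatorname{dist}\big(\widehat U(\lambda_{\rm bal}),U_f^\star\big)\lesssim\gamma_{\rm bal}M_N+(t_f\wedge H_N)\le M_N+(t_f\wedge H_N). \tag{8}$$

*If $t_f\asymp(N\rho_f)^{-1/2}$, the last expression has order $R_N+\{(N\rho_f)^{-1/2}\wedge H_N\}$.*

**Remark 1 (Scope of the guarantees).** The definition of $\mathcal I$ gives $H_N\le\sqrt{c_I}\,R_N$, so dropping $H_N$ from Eq. (6) leaves the rate unchanged. Our constant in Eq. (6) depends on $J$, as the original one does (see Eq. (27) there). Proposition 2 removes this dependence.

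## 4 COMPARISON

**Proof comparison.** Table 1 sets the argument beside that of Anonymous (2027). In each column, the proof of Theorem 1 is counted together with its supporting results.

| Task | Original proof | This proof |
|---|---|---|
| Orthonormalization | QR bound through the smallest singular value | $(I-\overline U\,\overline U^\top)\widetilde U=0$ |
| Full rank of the average | Davis–Kahan, singular-value perturbation, Procrustes stability | Immediate from Eq. (5) |
| Sampling error | Population aggregate and concentration uniform in $w$ | Triangle inequality through $U_f$ |
| Weights | Two-sided bound on the normalizer, then bounds on $\mathcal I$ and $\mathcal I^c$ | Identity (2) |
| Uninformative sources | Two remainder sums and two conditions on $G_N$ | Positive terms dropped from a denominator |
| Theorem 2 | Leading-eigenspace characterization, Weyl's inequality, eigenvalue equation | Nearest-point inequality |

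Table 1: Steps in the two proofs.

**Ablation of hypotheses.** Theorem 1 leaves most of the original Assumption 3 unused. Let $\overline U^\star(w)$ be defined by Eq. (3) with population bases and their Procrustes rotations. Two of the unused clauses state that on $\mathcal E_N$, for all $w$ and all $r\in\mathcal S$,

$$\operatorname{dist}\big(\overline U(w),\overline U^\star(w)\big)\le C_1\Big(\sum_s w_s^2\frac{\log N}{N\rho_s}\Big)^{1/2},\qquad c_0\theta_r\le\widehat\theta_r. \tag{9}$$

With these clauses restored, the harmonic-mean argument yields the factor $m^{-1/2}$ without absorbing any power of $J$.

**Proposition 2 (Constant independent of $J$).** *Assume the hypotheses of Theorem 1 and Eq. (9), and let $\kappa=C_0(c_I+c/c_\rho)$, with $C_0$ and $c_\rho$ as in Appendix A.1. Then on $\mathcal E_N$,*

$$\operatorname{dist}(\overline U,U_f^\star)\le\big(C_1/\sqrt c+\sqrt2\big)\sqrt{\kappa/c_0}\;R_N.$$

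In the other direction, the part of Assumption 3 that we do use follows from the original random graph model.

**Proposition 3 (No assumed concentration).** *Let Assumption A hold. Suppose each $A_j$ is symmetric, with zero diagonal, independent Bernoulli entries above the diagonal, and expected degrees at most $C_dN\rho_j$. Suppose $U_j$ and $U_j^\star$ consist of eigenvectors at the same $K$ positions in the ordered spectra of $A_j$ and $P_j$. Suppose these $K$ eigenvalues of $P_j$ are at distance at least $c_\delta N\rho_j$ from the others. Then Assumption B holds, with $t_f=\sqrt{\log N/(N\rho_f)}$, on an event of probability at least $1-3(J+1)/N$.*

The different graphs in Proposition 3 may depend on one another arbitrarily. Both propositions are proved in Appendix B.

## 5 CONCLUSION & LIMITATIONS

The error-bound-oracle property of SpecBridge reduces to the inequality $\operatorname{dist}(\overline U,U_f)^2\le2\Theta$ and an upper bound on the informative scores. **Limitations and Future Work.** Like the original theorems, ours concern subspace estimation and exact minimizers, and they say nothing about forecasting error. For graphs built from learned embeddings, Assumption B still has to be verified. We do not reprove the results of Guo et al. (2026). With a growing number of sources, our route to a gain from averaging relies on an estimate such as Eq. (9), and a comparably short derivation of such an estimate would be useful.

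## A THEORETICAL RESULTS

### A.1 Assumptions

**Assumption A (Comparable densities).** The integers $J$ and $K$ are fixed, $\eta_N\to0$, and $c_\rho\rho\le\rho_j\le C_\rho\rho$ for all $j\in\mathcal S\cup\{f\}$, with positive constants $c_\rho,C_\rho$.

**Assumption B (Target accuracy and informative scores).** There are constants $C_f,C_0$ and a scale $0<t_f\lesssim\sqrt{\log N/(N\rho_f)}$ such that, on $\mathcal E_N$,

$$\operatorname{dist}(U_f,U_f^\star)\le C_ft_f,\qquad \widehat\theta_r\le C_0\theta_r\quad(r\in\mathcal I).$$

Assumption A is contained in Assumptions 1 and 2 of Anonymous (2027). Assumption B is contained in Eqs. (20) and (21) of its Assumption 3, for either choice of $t_f$ allowed there.

### A.2 Proofs for the adaptive aggregate

#### A.2.1 Proof of Proposition 1

*Proof.* Let $S_r=U_f^\top U_rZ_r=C_r\Sigma_rC_r^\top$. This matrix is symmetric with eigenvalues in $[0,1]$, and $I-S_r^2=U_f^\top(I-U_rU_r^\top)U_f$. Hence, by Eq. (1),

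$$\|U_rZ_r-U_f\|_2^2=2\|I-S_r\|_2\le2\|I-S_r^2\|_2=2\widehat h_r^2.$$

The projector $Q=\overline U(w)\overline U(w)^\top$ satisfies $(I-Q)\widetilde U(w)=0$. Therefore

$$\operatorname{dist}\big(\overline U(w),U_f\big)=\big\|(I-Q)\big(U_f-\widetilde U(w)\big)\big\|_2\le\Big\|\sum_rw_r(U_f-U_rZ_r)\Big\|_2\le\sqrt2\sum_rw_r\widehat h_r.$$

Finally, Cauchy–Schwarz and Eq. (2) give

$$\Big(\sum_r\widehat w_r\widehat h_r\Big)^2\le\sum_r\widehat w_r\widehat h_r^2\le\sum_r\widehat w_r\widehat\theta_r=\Theta.\qquad\square$$

#### A.2.2 Proof of Theorem 1

*Proof.* Each $r\in\mathcal I$ has $\widehat\theta_r\le C_0\theta_r\le\kappa\eta_N$, where $\kappa=C_0(c_I+c/c_\rho)$. Keeping only these $m$ terms in the denominator of $\Theta$ gives

$$\Theta\le\kappa J\eta_N/m=\kappa R_N^2. \tag{10}$$

Since $t_f\lesssim\sqrt m\,R_N\le\sqrt J\,R_N$, Proposition 1 yields

$$\operatorname{dist}(\overline U,U_f^\star)\le\operatorname{dist}(\overline U,U_f)+\operatorname{dist}(U_f,U_f^\star)\le\sqrt{2\kappa}\,R_N+C_ft_f\lesssim R_N.\qquad\square$$

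No rank condition was needed. Proposition 1 and Eq. (10) also show that $\|\widetilde U(\widehat w)-U_f\|_2<1$ for large $N$. Thus the average has full column rank, and the span of $\overline U$ is unambiguous.

### A.3 Proof of Theorem 2

*Proof.* Put $T=(1-\gamma)U_fU_f^\top+\gamma\overline U\,\overline U^\top$. For finite $\lambda$, expanding Eq. (4) gives

$$\mathcal L_{\rm spec}(V)=(1+\lambda)\{K-\operatorname{tr}(VV^\top T)\}=\frac{1+\lambda}{2}\big\{\|VV^\top-T\|_F^2+K-\|T\|_F^2\big\}.$$

So $\Pi=\widehat U(\lambda)\widehat U(\lambda)^\top$ is a nearest rank-$K$ orthogonal projector to $T$ in Frobenius norm. The same holds for $\lambda=\infty$, where $\Pi=T$. Comparing with the projector $\Pi^\star=U_f^\star U_f^{\star\top}$,

$$\begin{aligned}
\|\Pi-\Pi^\star\|_2&\le\|\Pi-T\|_F+\|T-\Pi^\star\|_F\le2\|T-\Pi^\star\|_F\\
&\le2\sqrt{2K}\,\big\{(1-\gamma)\operatorname{dist}(U_f,U_f^\star)+\gamma\operatorname{dist}(\overline U,U_f^\star)\big\},
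\end{aligned}$$

because a difference of two rank-$K$ projectors has rank at most $2K$. Assumption B, Theorem 1, and $R_N\asymp M_N$ now give Eq. (7). Eq. (8) follows from

$$(1-\gamma_{\rm bal})t_f=\frac{t_fH_N}{t_f+H_N}\le t_f\wedge H_N,$$

and the last assertion follows by substitution. $\square$

## B PROOFS OF THE REFINEMENTS

### B.1 Proof of Proposition 2

*Proof.* Eq. (5) holds for arbitrary bases, so it applies to the population bases. Together with Eq. (9), it gives for every $w$

$$\operatorname{dist}\big(\overline U(w),U_f^\star\big)\le C_1\Big(\sum_rw_r^2\frac{\log N}{N\rho_r}\Big)^{1/2}+\sqrt2\sum_rw_rh_r.$$

This also recovers the bound in Proposition 1 of Anonymous (2027). Now take $w=\widehat w$. Eqs. (2) and (9) give $\widehat w_r\theta_r\le\Theta/(c_0J)$. Since $\log N/(N\rho_r)\le J\theta_r/c$ and $h_r^2\le\theta_r$,

$$\sum_r\widehat w_r^2\frac{\log N}{N\rho_r}\le\frac Jc\sum_r\widehat w_r^2\theta_r\le\frac{\Theta}{c\,c_0},\qquad 
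\Big(\sum_r\widehat w_rh_r\Big)^2\le\sum_r\widehat w_r\theta_r\le\frac{\Theta}{c_0}.$$

The claim follows from Eq. (10). $\square$

### B.2 Proof of Proposition 3

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied with both signs). If $X_k$ are independent, centered, symmetric $N\times N$ matrices with $\|X_k\|_2\le1$ and $\|\sum_k\mathbb EX_k^2\|_2\le\sigma^2$, then

$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|_2\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big).$$

Write $E_j=A_j-P_j=\sum_{u<v}[E_j]_{uv}(e_ue_v^\top+e_ve_u^\top)$. The variance matrix of this sum is diagonal, with entries at most $\sigma^2=C_dN\rho_j$. Take $t=\sigma\sqrt{8\log N}$. Since $\eta_N\to0$, we have $t\le3\sigma^2$ for large $N$, so $\mathbb P(\|E_j\|_2\ge t)\le2/N$.

The edge count of graph $j$ has mean $\mu=N(N-1)\rho_j/2$ and variance at most $\mu$. By Chebyshev's inequality, $\mathbb P(\widehat\rho_j<\rho_j/2)\le4/\mu\le1/N$ for large $N$. Thus, with probability at least $1-3(J+1)/N$, every $j$ satisfies

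$$\|E_j\|_2\lesssim\sqrt{N\rho_j\log N},\qquad \widehat\rho_j\ge\rho_j/2.$$

On this event we use the residual argument of Yu et al. (2015). Let $x$ be a column of $U_j$ with eigenvalue $\widehat\alpha$, and let $\alpha$ be the eigenvalue of $P_j$ at the same position. Weyl's inequality $|\widehat\alpha-\alpha|\le\|E_j\|_2$ and the eigengap give

$$c_\delta N\rho_j\,\|(I-U_j^\star U_j^{\star\top})x\|_2\le\|(P_j-\alpha I)x\|_2=\|(\widehat\alpha-\alpha)x-E_jx\|_2\le2\|E_j\|_2.$$

Summing squares over the $K$ columns and using Eq. (1), we obtain

$$\operatorname{dist}(U_j,U_j^\star)\lesssim\sqrt{\log N/(N\rho_j)}\lesssim\sqrt{\eta_N}.$$

The case $j=f$ is the target bound in Assumption B. For $r\in\mathcal I$,

$$\widehat h_r\le h_r+\operatorname{dist}(U_r,U_r^\star)+\operatorname{dist}(U_f,U_f^\star)\lesssim\sqrt{\eta_N}.$$

Together with $\widehat\rho_r\ge\rho_r/2$, this gives $\widehat\theta_r\lesssim\eta_N\le C_\rho\theta_r/c$, which is the score bound. $\square$
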